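\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fp}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Reg}{\mathcal{R}_T}
\newcommand{\Rsq}{\mathcal{R}^{\mathrm{sq}}}
\newcommand{\Rlog}{\mathcal{R}^{\log}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\gap}{\mathrm{gap}}

\title{Horizon-Optimal Regret for Adversarial Contextual MDPs\\ Using Online Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an efficient reduction from contextual MDPs with adversarial contexts to online regression. With probability $1-\delta$, its regret over $T$ episodes of length $H$ is
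\[
O\Big(H\sqrt{T|S||A|(\Rlog+\log\delta^{-1})}+\sqrt{HT|S||A|\Rsq}\Big),
\]
where $S$ and $A$ are the state and action spaces, and $\Rlog$ and $\Rsq$ are the regrets of the log-loss and square-loss oracles. No logarithmic factors are hidden. The previous bound under these assumptions scaled as $H^{2.5}$, and we show that neither of our two powers of $H$ can be lowered. For finite classes $\Fp$ of dynamics and $\F$ of rewards, we determine the minimax regret up to a factor of $\sqrt{\log T}$: it is $H\sqrt{T|S||A|\log|\Fp|}+\sqrt{HT|S|(|A|+H)\log|\F|}$. In layered MDPs our second term is smaller by $\sqrt H$. It then matches a recent lower bound, which closes a gap that was open even for i.i.d.\ contexts.
\end{abstract}

\section{Introduction}

In episodic reinforcement learning, an agent acts for $H$ steps in an unknown Markov Decision Process (MDP) and then starts over. Often the MDP differs between episodes in a way that observed side information explains. A tutoring system, for example, meets a new student in every session, and the student's record affects how each exercise will go. A Contextual MDP (CMDP; \citealp{hallak}) models this by an unknown map from contexts to MDPs over a common, small state space. Contexts may never repeat, so the agent has to generalize across them, which it does by regression over given function classes.

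When an adversary picks the contexts, the regression problems are online. \citet{levy23} reduced this setting to online square-loss and log-loss regression, with regret
\begin{equation}\label{eq:old}
\widetilde O\Big(H^{2.5}\sqrt{T|S||A|\,(\Rsq+\Rlog+H\log\delta^{-1})}\Big),
\end{equation}
and asked for the right dependence on $H$. To our knowledge, \eqref{eq:old} is still the best bound under their assumptions. Later progress concerns i.i.d.\ contexts.

\paragraph{Contributions.}
We introduce the algorithm ESC-CMDP and prove three results (see Table~\ref{tab}).
\begin{itemize}
\item Under the assumptions of \citet{levy23}, it improves the three terms of \eqref{eq:old} by factors of $H^2$, $H^{1.5}$ and $H^2$, respectively (Theorem~\ref{thm:oracle}). It plays Markov policies and is efficient whenever the oracles are.
\item For finite classes we supply it with estimators whose error is charged at most once per episode. The resulting bound (Theorem~\ref{thm:finite}) has no lower-order terms and no $\log T$ or $\log H$ factors.
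\item We prove lower bounds (Theorem~\ref{thm:lower}). They show that both powers of $H$ in Theorem~\ref{thm:oracle} are optimal, and that Theorem~\ref{thm:finite} is optimal in all parameters up to $\sqrt{\log T}$.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
 & Contexts & MDP & Regret\\
\midrule
\citet{levy23} & adversarial & general & $H^{2.5}\sqrt{Td(\Rlog+\Rsq+H)}$\\
Theorem~\ref{thm:oracle} & adversarial & general & $H\sqrt{Td(\Rlog+1)}+\sqrt{HTd\,\Rsq}$\\
Theorem~\ref{thm:finite} & adversarial & general & $H\sqrt{Td\log|\Fp|}+\sqrt{HT|S|(|A|+H)\log|\F|}$\\
\midrule
\citet{foster21} & adversarial & layered & $H^{2}\sqrt{Td\cdot\mathrm{Est}}$\quad($H^{1.5}$ without efficiency)\\
\citet{levy26b} & i.i.d. & layered & $H\sqrt{Td\log|\Fp|}+\sqrt{T|S||A|H\log|\F|}$\\
Theorem~\ref{thm:finite} & adversarial & layered & $H\sqrt{Td\log|\Fp|}+\sqrt{T|S|(|A|+H)\log|\F|}$\\
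\bottomrule
\end{tabular}
\caption{Upper bounds at constant confidence, for $|\Fp|\ge2$ and $d=|S||A|$. Logarithmic factors of the earlier bounds are omitted. Est is the cumulative error of a trajectory-level estimation oracle, and that row assumes layers of equal size.}\label{tab}
\end{table}

\paragraph{Comparison with \citet{levy26b}.}
This is the closest recent work. For i.i.d.\ contexts and layered MDPs, it attains the optimal dynamics term up to logarithmic factors, using offline oracles. It also proves the lower bound
\begin{equation}\label{eq:theirlb}
\widetilde\Omega\Big(H\sqrt{T|S||A|\log|\Fp|}+\sqrt{T|S|(|A|+H)\log|\F|}\Big)
\end{equation}
for $\log|\F|\gtrsim\log(T|S|)$, and asks whether the product $|A|H$ in its upper bound is necessary. Theorem~\ref{thm:finite} shows that, statistically, it is not. Our estimators are online, so we do not settle what offline oracles alone can achieve.

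Our analysis has two features in common with theirs. It pays for the dynamics error once per trajectory, and it separates the pairs with a small count from the rest. Their counts come from past policies, which are informative because the contexts are i.i.d., and their bound on the error at a single pair uses that the pair is visited at most once per episode. Neither fact is available to us.

\paragraph{Additional Related Literature.}
Reductions to online regression originate with \citet{fr20}. Our per-episode inequality (Lemma~\ref{lem:episode}) is a decision-estimation inequality in the sense of \citet{foster21}, who also play a weighted policy cover. Stochastic CMDPs are studied by \citet{lm23}, \citet{qian24} and \citet{levy26a}, among others.

We borrow several devices. The log barrier over estimated occupancy measures is that of \citet{levy23}, and \citet{hu26} use a shifted version. Optimism through a fictitious transition to a rewarding state, taken with probability $1/(1+n)$, appears in \citet{szita} and \citet{tarb}, where $n$ is a real visit count. We apply it to simulated counts, in a loop that resembles those of \citet{agarwal14} and \citet{hazan}. Our estimator combines tempered exponential weights \citep{chen22} with the metric median of robust statistics \citep[see][]{hsu}.

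\section{Preliminaries: Episodic Markov Decision Processes}

An MDP has finite sets $S$ and $A$ of states and actions, a start state $s_0$, a horizon $H$, dynamics $P(\cdot|s,a)$, and random rewards in $[0,1]$ with means $r(s,a)$. We write $x=(s,a)$ for a pair, $d=|S||A|$, and $[H]=\{0,\dots,H-1\}$. Sums over $h$ range over $[H]$.

A policy $\pi$ draws $a_h\sim\pi_h(\cdot|s_h)$. Expectation over its trajectory under $P$ is denoted $\E_{\pi,P}$, and its value is $V^\pi_{P,r}=\E_{\pi,P}\sum_h r(x_h)$. Its \emph{occupancy measure} $q_h(s,a)$ is the probability that $x_h=(s,a)$, and $q_h(s)=\sum_aq_h(s,a)$. Thus $V^\pi_{P,r}=\langle q,r\rangle:=\sum_{h,x}q_h(x)r(x)$. The occupancy measures of $P$ form a polytope $\mu(P)$ given by the flow constraints. Each $q\in\mu(P)$ is the occupancy measure of its \emph{induced policy} $\pi_h(a|s)=q_h(s,a)/q_h(s)$, taken uniform when $q_h(s)=0$.

The squared Hellinger distance is $D_H^2(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2\in[0,2]$. Its square root is a metric that dominates the total variation distance, and $\sum_y\sqrt{p(y)p'(y)}=1-\frac12D_H^2(p,p')$.

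\section{Problem Setup: Adversarial Contextual MDPs}

Every context $c$ determines unknown dynamics $P_\star^c$ and mean rewards $f_\star(c,\cdot)$. In episode $t$ an adversary, who may use the history, reveals $c_t$. The agent selects a policy $\pi_t$, possibly at random, runs it, and sees the pairs $x^t_h$, the rewards $r^t_h$ and the last state $s^t_H$. With $V_t^\pi$ the true value of $\pi$ in context $c_t$, the regret is
\[
\Reg=\sum_{t=1}^T\big(\max_\pi V^\pi_t-V^{\pi_t}_t\big).
\]

\subsection{Assumptions}
We use the assumptions of \citet{levy23}.

\begin{assumption}[Realizability]\label{as:real}
The agent is given classes $\F\ni f_\star$ and $\Fp\ni P_\star$.
\end{assumption}

Before episode $t$, two oracles predict rewards $\hat f_t(c_t,\cdot)\in[0,1]$ and dynamics $\Ph_t^{c_t}$. They are updated once the episode ends.

\begin{assumption}[Oracle regret]\label{as:oracle}
There are known numbers $\Rsq,\Rlog\ge0$ such that, on every sequence of $T$ trajectories and for all $f\in\F$ and $P\in\Fp$,
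\begin{align*}
\sum_{t,h}(\hat f_t(c_t,x^t_h)-r^t_h)^2&\le\sum_{t,h}(f(c_t,x^t_h)-r^t_h)^2+\Rsq,\\
\sum_{t,h}\log\frac1{\Ph_t^{c_t}(s^t_{h+1}|x^t_h)}&\le\sum_{t,h}\log\frac1{P^{c_t}(s^t_{h+1}|x^t_h)}+\Rlog .
\end{align*}
\end{assumption}

\paragraph{Notations.}
Fix a set $\mathcal N\subseteq[H]\times S$ that contains every $(h,s)$ reachable under the predicted dynamics, and let $N=|\mathcal N|$. In general we take $N=H|S|$. In a \emph{layered} problem each state belongs to one known step, and both $\Fp$ and the predictions respect this, so we take $N\le|S|$. We write $\E_t$ for expectation given the history, $c_t$ and the predictions for episode $t$. The notation $O(\cdot)$ hides only absolute constants, and $\delta\in(0,1/2)$ throughout.

\section{Algorithm and Main Results}

Algorithm~\ref{alg} builds one policy $\pi^0$ that tests the predicted rewards, and policies $\pi^1,\dots,\pi^m$ that test the predicted dynamics.

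The policy $\pi^0$ comes from a log barrier. In addition to the usual term for each state-action pair, we include a term for each state, of weight $H/\tau$. This term lets us charge an episode for at most $\tau$ units of squared reward error.

For the dynamics, expected visit counts are the wrong target. A pair that is visited $H$ times with probability $1/H$ has the same count as a pair that is always visited once, but a gross error there is noticed $H$ times less often. We therefore plan in a model where playing $x$ makes the agent \emph{escape} with probability $\kappa(x)$, collecting a large prize and ending the episode. The prize can be won only once, so repeated visits have diminishing value. Escapes occur only in planning.

\begin{algorithm}[t]
\caption{Exploration by escapes (ESC-CMDP)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{inputs:} $\gamma,\eta>0$ and $\tau\in[1,H]$. Set $m=\lceil4d\log(1+\gamma H)\rceil$.
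\FOR{$t=1,\dots,T$}
\STATE Observe $c_t$. Let $\hat r=\hat f_t(c_t,\cdot)$ and $\Ph=\Ph_t^{c_t}$.
\STATE Let $\pi^0$ be induced by a point $q\in\mu(\Ph)$ that maximizes, up to an additive $1/6$,
\[
\Lambda(q)=\eta\langle q,\hat r\rangle+\sum_{(h,s)\in\mathcal N}\Big[\frac H\tau\log\big(\tfrac18+\eta q_h(s)\big)+\sum_a\log\big(\tfrac18+\eta q_h(s,a)\big)\Big].
\]
\STATE Set $n_1(x)=0$ for all pairs $x$.
\FOR{$i=1,\dots,m$}
\STATE Set $\kappa_i(x)=1/(1+n_i(x))$. Along a trajectory let $w^i_h=\prod_{k<h}(1-\kappa_i(x_k))$.
\STATE Let $\pi^i$ maximize $J_i(\pi)=\E_{\pi,\Ph}\sum_hw^i_h\big(\hat r(x_h)+35H\kappa_i(x_h)\big)$.
\STATE Compute $z_i(x)=\E_{\pi^i,\Ph}\sum_hw^i_h\,\I[x_h=x]$ and $\phi_i=\sum_x\kappa_i(x)z_i(x)$.
\STATE Set $\alpha_i=1/(2d+\gamma\phi_i)$ and $n_{i+1}=(1-\alpha_i)n_i+\alpha_i\gamma z_i$.
\ENDFOR
\STATE Let $p_i=\alpha_i/\sum_{j=1}^m\alpha_j$. Play $\pi^0$ with probability $1/2$ and $\pi^i$ with probability $p_i/2$.
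\STATE Update both oracles with the observed trajectory.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A maximizer of $J_i$ is the greedy policy of the recursion
\begin{equation}\label{eq:dp}
Q_h(x)=\hat r(x)+35H\kappa_i(x)+(1-\kappa_i(x))\sum_{s'}\Ph(s'|x)\max_aQ_{h+1}(s',a),\qquad Q_H=0,
\end{equation}
and $z_i$ is computed by one forward pass. The parameters for the next two theorems are given in Section~\ref{sec:regret}.

\begin{theorem}[Regret with regression oracles]\label{thm:oracle}
Under Assumptions~\ref{as:real} and~\ref{as:oracle}, with probability at least $1-\delta$, ESC-CMDP has regret
\[
\Reg=O\Big(H\sqrt{T|S||A|(\Rlog+\log\delta^{-1})}+\sqrt{TN|A|\,\Rsq}\Big),
\]
where $N=H|S|$ in general and $N\le|S|$ in layered problems. Apart from the oracles, an episode takes time $\mathrm{poly}(|S|,|A|,H,\log T)$.
\end{theorem}

\begin{theorem}[Regret for finite classes]\label{thm:finite}
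Let $\F$ and $\Fp$ be finite and satisfy Assumption~\ref{as:real}. With the estimator of Lemma~\ref{lem:median} in place of both oracles, with probability at least $1-\delta$, ESC-CMDP has regret
\[
\Reg=O\Big(H\sqrt{T|S||A|\log(|\Fp|/\delta)}+\sqrt{TN(|A|+H)\log|\F|}\Big).
\]
\end{theorem}

Theorem~\ref{thm:finite} does not follow by substituting logarithmic oracle regrets into Theorem~\ref{thm:oracle}. The textbook bound $O(\log|\F|)$ is for a forecaster that is updated after every example, whereas ours is frozen for $H$ examples. If $\F$ consists of the constants $0$ and $1$, the first episode alone can cost regret $H/4$.

\section{Analysis}

Define the local errors
\[
g_t(x)=\tfrac12D_H^2\big(P_\star^{c_t}(\cdot|x),\Ph_t^{c_t}(\cdot|x)\big),\qquad e_t(x)=|\hat f_t(c_t,x)-f_\star(c_t,x)|.
\]
Both lie in $[0,1]$. We bound the regret through the \emph{truncated errors} of each episode,
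\[
Y^P_t=\min\Big\{1,\sum_hg_t(x^t_h)\Big\},\qquad Y^r_t=\min\Big\{\tau,\sum_he_t(x^t_h)^2\Big\}.
\]
When $t$ is fixed we drop it, write $P$ and $r$ for the true model, and regard $Y^P$ and $Y^r$ as functions of a trajectory. Let $\Vh^\pi=V^\pi_{\Ph,\hat r}$ and $\gap(\pi)=\max_{\pi'}\Vh^{\pi'}-\Vh^\pi$. We decompose
\begin{equation}\label{eq:decomp}
V^\pi_{P,r}-\Vh^\pi=\big(V^\pi_{P,r}-V^\pi_{\Ph,r}\big)+\big(V^\pi_{\Ph,r}-V^\pi_{\Ph,\hat r}\big).
\end{equation}
Section~\ref{sec:conc} controls the sums of the truncated errors. Section~\ref{sec:value} bounds each bracket in \eqref{eq:decomp} by $\frac12\gap(\pi)$ plus a quantity that does not depend on $\pi$. Section~\ref{sec:regret} combines the two.

\subsection{Oracle Concentration Bounds}\label{sec:conc}
The next two lemmas are proved in Appendix~\ref{app:conc}.

\begin{lemma}[Regression oracles]\label{lem:oracle}
Under Assumptions~\ref{as:real} and~\ref{as:oracle}, with probability at least $1-2\delta$,
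\[
\sum_{t,h}g_t(x^t_h)\le\tfrac12\Rlog+\log\delta^{-1}\qquad\text{and}\qquad\sum_{t,h}e_t(x^t_h)^2\le2\Rsq+2\log\delta^{-1}.
\]
\end{lemma}

\begin{lemma}[Median estimator]\label{lem:median}
Let $\G$ be a finite class of maps from $(c,x)$ to distributions on a finite set. Suppose that each step yields an outcome $y^t_h$ whose law, given everything up to the choice of $x^t_h$, is $G_\star(c_t,x^t_h)$ for a fixed $G_\star\in\G$. There are predictions $\widehat G_t(c,x)\in\{G(c,x):G\in\G\}$, computed from the first $t-1$ episodes, such that with probability at least $1-2\delta$,
\[
\sum_t\min\Big\{1,\sum_hD_H^2\big(\widehat G_t(c_t,x^t_h),G_\star(c_t,x^t_h)\big)\Big\}\le97\log(|\G|/\delta).
\]
\end{lemma}

\subsection{Value-Difference Bounds}\label{sec:value}
Fix an episode. Our basic tool is a stopped form of the Hellinger change of measure; compare \citet{foster21,foster24} and \citet{levy26b}. Appendix~\ref{app:com} gives a direct proof.

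\begin{lemma}[Stopped change of measure]\label{lem:com}
Let $P_1,P_2$ be dynamics, $u:S\times A\to[0,\infty)$ and $\rho\ge0$. Suppose that $D_H^2(P_1(\cdot|x),P_2(\cdot|x))\le\rho\,u(x)$ whenever $u(x)<1$. For every policy $\pi$, every function $Z(x_0,\dots,x_{H-1})\in[0,1]$ and every $\lambda\in(0,\frac12]$,
\[
\E_{\pi,P_2}Z\le\E_{\pi,P_1}[Z+\lambda Z^2]+\Big(\frac32+\frac{5\rho}\lambda\Big)\E_{\pi,P_1}\min\Big\{1,\sum_hu(x_h)\Big\}.
\]
\end{lemma}

Take $P_1=P$, $P_2=\Ph$, $u=g$, $\rho=2$ and $\lambda=\frac12$. The choices $Z=Y^P$ and $Z=Y^r/\tau$ give, for every $\pi$,
\begin{equation}\label{eq:transfer}
\E_{\pi,\Ph}Y^P\le23\,\E_{\pi,P}Y^P,\qquad
\E_{\pi,\Ph}Y^r\le\tfrac32\E_{\pi,P}Y^r+\tfrac{43}2\tau\,\E_{\pi,P}Y^P .
\end{equation}
Because $Y^P$ is truncated, moving it between the two models costs no factor of $H$.

Next we analyze the inner loop. Its policies rarely escape. Still, whenever a pair has both a large simulated count and a large error, they incur a large truncated error.

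\begin{lemma}[The escape cover]\label{lem:cover}
We have $\sum_ip_i\phi_i\le10d/\gamma$. Moreover,
\[
\sum_ip_i\sum_x\frac{g(x)n_i(x)}{1+g(x)n_i(x)}\le\gamma\sum_ip_i\,\E_{\pi^i,\Ph}Y^P .
\]
\end{lemma}

\begin{proof}
Let $\Psi_i=\sum_x\log(1+n_i(x))$. Since $z_i\le H$, we have $n_i\le\gamma H$ for all $i$. Hence $\Psi_1=0$ and $\Psi_{m+1}\le m/4$. For each pair,
\[
1+n_{i+1}\ge(1-\alpha_i)(1+n_i)+\alpha_i\gamma z_i\ge(1-\alpha_i)(1+n_i)(1+\alpha_i\gamma\kappa_iz_i).
\]
Note that $\alpha_i\le\frac12$ and $\alpha_i\gamma\phi_i=1-2d\alpha_i\in[0,1]$. Taking logarithms and summing over the pairs,
\[
\Psi_{i+1}-\Psi_i\ge d\log(1-\alpha_i)+\log(1+\alpha_i\gamma\phi_i)\ge-2d\alpha_i+\tfrac12(1-2d\alpha_i)=\tfrac12-3d\alpha_i .
\]
Summing over $i$ gives $\sum_i\alpha_i\ge m/(12d)$. Therefore $\sum_ip_i(2d+\gamma\phi_i)=m/\sum_i\alpha_i\le12d$, which is the first claim.

For the second claim fix a pair. By concavity of the logarithm,
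\[
0\le\log(1+gn_{m+1})-\log(1+gn_1)\le\sum_i\frac{g\,(n_{i+1}-n_i)}{1+gn_i}=\sum_i\alpha_i\frac{\gamma gz_i-gn_i}{1+gn_i}.
\]
Since $g\le1$, we have $g/(1+gn_i)\le\min\{g,\kappa_i\}$. Summing over the pairs and using the definition of $z_i$,
\[
\sum_i\alpha_i\sum_x\frac{g(x)n_i(x)}{1+g(x)n_i(x)}\le\gamma\sum_i\alpha_i\,\E_{\pi^i,\Ph}\sum_hw^i_h\min\{g(x_h),\kappa_i(x_h)\}.
\]
On every trajectory the last sum is at most $\sum_hg(x_h)$. It is also at most $\sum_hw^i_h\kappa_i(x_h)=1-w^i_H\le1$. So it is at most $Y^P$.
\end{proof}

\begin{lemma}[The cost of approximating the dynamics]\label{lem:dyn}
We have $\sum_ip_i\gap(\pi^i)\le350Hd/\gamma$. For every policy $\pi$,
\[
\big|V^\pi_{P,r}-V^\pi_{\Ph,r}\big|\le\tfrac12\gap(\pi)+\frac{175Hd}\gamma+115H\gamma\sum_ip_i\,\E_{\pi^i,P}Y^P .
\]
\end{lemma}

\begin{proof}
Fix $i$ and let $\phi_i(\pi)=\E_{\pi,\Ph}[1-w^i_H]$ be the escape probability of $\pi$, so that $\phi_i(\pi^i)=\phi_i$. Since $w^i_H\le w^i_h\le1$ and $\hat r\in[0,1]$,
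\[
\Vh^\pi+34H\phi_i(\pi)\le J_i(\pi)\le J_i(\pi^i)\le\Vh^{\pi^i}+35H\phi_i .
\]
This gives the first inequality below. Applied to a maximizer of $\Vh^\pi$, it gives the second:
\begin{equation}\label{eq:escape}
34H\phi_i(\pi)\le\gap(\pi)+35H\phi_i,\qquad\gap(\pi^i)\le35H\phi_i .
\end{equation}
The first claim now follows from Lemma~\ref{lem:cover}.

Let $\beta_i=\max_xg(x)n_i(x)$ and $Z=\frac1H\sum_hr(x_h)$. We show that
\begin{equation}\label{eq:sim}
\big|\E_{\pi,P}Z-\E_{\pi,\Ph}Z\big|\le17\phi_i(\pi)+\frac{5\beta_i}{1+\beta_i}.
\end{equation}
This is trivial if $\beta_i>\frac14$, so assume $\beta_i\le\frac14$. Set $u=2\kappa_i$ and $U=\min\{1,\sum_hu(x_h)\}$. If $u(x)<1$ then $n_i(x)>1$, and so
\[
2g(x)\le2\beta_i/n_i(x)\le2\beta_iu(x).
\]
Apply Lemma~\ref{lem:com} to $Z$ and to $1-Z$, with $P_1=\Ph$, $P_2=P$ and $\rho=\lambda=2\beta_i$. (If $\beta_i=0$, take $\rho=0$ and let $\lambda\to0$.) The left side of \eqref{eq:sim} is then at most $2\beta_i+\frac{13}2\E_{\pi,\Ph}U$. Finally,
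\[
1-w^i_H\ge1-e^{-U/2}\ge(1-e^{-1/2})U\ge0.39\,U,
\]
and \eqref{eq:sim} follows.

Multiplying \eqref{eq:sim} by $H$ and using \eqref{eq:escape}, we get for every $i$
\[
\big|V^\pi_{P,r}-V^\pi_{\Ph,r}\big|\le\tfrac12\gap(\pi)+\tfrac{35}2H\phi_i+5H\sum_x\frac{g(x)n_i(x)}{1+g(x)n_i(x)} .
\]
Average over $i$ with weights $p_i$, and apply Lemma~\ref{lem:cover} and \eqref{eq:transfer}.
\end{proof}

We turn to the rewards. Let $d_r=N(|A|+H/\tau)$ be the total weight of the logarithms in $\Lambda$. Let $q^\pi$ be the occupancy measure of $\pi$ under $\Ph$, and define
\[
b^q_h(s,a)=\frac1{\frac18+\eta q_h(s,a)}+\frac{H/\tau}{\frac18+\eta q_h(s)}.
\]
The following consequence of approximate optimality is proved in Section~\ref{sec:approx}.

\begin{lemma}[The barrier policy]\label{lem:barrier}
The point $q$ chosen by the algorithm satisfies $\gap(\pi^0)\le2d_r/\eta$, and $\langle q^\pi,b^q\rangle\le2\gap(\pi)+2d_r/\eta$ for every policy $\pi$.
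\end{lemma}

\begin{lemma}[The cost of approximating the rewards]\label{lem:rew}
For every policy $\pi$,
\[
\big|V^\pi_{\Ph,r}-V^\pi_{\Ph,\hat r}\big|\le\tfrac12\gap(\pi)+\frac{d_r}{2\eta}+9\eta\,\E_{\pi^0,P}Y^r+129\eta\tau\,\E_{\pi^0,P}Y^P .
\]
\end{lemma}

\begin{proof}
The left side is at most $\langle q^\pi,e\rangle$. We claim that for all $h$ and $x=(s,a)$,
\[
e(x)\le\frac{b^q_h(x)}4+\frac{2\eta\,q_h(x)\,e(x)^2}{1+\frac H\tau\pi^0_h(a|s)}.
\]
If $\eta q_h(x)<\frac18$, this holds because $b^q_h(x)\ge4$. Otherwise
\[
b^q_h(x)\ge\frac1{2\eta q_h(x)}+\frac{H/\tau}{2\eta q_h(s)}=\frac{1+\frac H\tau\pi^0_h(a|s)}{2\eta q_h(x)},
\]
and the claim follows from $e\le b/4+e^2/b$. Multiply the claim by $q^\pi_h(x)$, sum, and use Lemma~\ref{lem:barrier}. Since $q$ is the occupancy measure of $\pi^0$ under $\Ph$,
\begin{equation}\label{eq:rew}
\langle q^\pi,e\rangle\le\tfrac12\gap(\pi)+\frac{d_r}{2\eta}+2\eta\,\E_{\pi^0,\Ph}X,
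\end{equation}
where
\[
X=\sum_hv_h(x_h),\qquad v_h(s,a)=\frac{q^\pi_h(s,a)\,e(s,a)^2}{1+\frac H\tau\pi^0_h(a|s)}.
\]

The denominator prevents $X$ from concentrating on rare trajectories. Indeed, at every state,
\[
\sum_a\pi^0_h(a|s)v_h(s,a)\le\frac\tau H\sum_aq^\pi_h(s,a)\le\frac\tau H .
\]
So under $\E=\E_{\pi^0,\Ph}$, the sum $\sum_{k>h}v_k(x_k)$ has conditional expectation at most $\tau$ given $x_0,\dots,x_h$. Together with $v_h\le1\le\tau$, this gives
\[
\E X^2=\E\sum_hv_h(x_h)\Big(v_h(x_h)+2\sum_{k>h}v_k(x_k)\Big)\le3\tau\,\E X .
\]
Also $X-X^2/(6\tau)\le\min\{\frac32\tau,X\}\le\frac32Y^r$, because $v_h\le e^2$. Taking expectations yields $\E X\le3\,\E Y^r$. Substitute this in \eqref{eq:rew} and apply \eqref{eq:transfer}.
\end{proof}

\subsection{Regret Bound}\label{sec:regret}

\begin{lemma}[One episode]\label{lem:episode}
For every $t$,
\[
\E_t\big[\max_\pi V^\pi_t-V^{\pi_t}_t\big]\le\frac{700Hd}\gamma+\frac{3d_r}\eta+516(H\gamma+\eta\tau)\,\E_tY^P_t+36\eta\,\E_tY^r_t .
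\]
\end{lemma}

\begin{proof}
The algorithm plays $\pi^0$ and the mixture $p$ with probability $\frac12$ each. So the expectation of a nonnegative error under either one is at most twice its expectation under $\E_t$. By \eqref{eq:decomp} and Lemmas~\ref{lem:dyn} and~\ref{lem:rew}, every $\pi$ satisfies $|V^\pi_t-\Vh^\pi|\le\gap(\pi)+\Xi$, where
\[
\Xi=\frac{175Hd}\gamma+\frac{d_r}{2\eta}+258(H\gamma+\eta\tau)\,\E_tY^P_t+18\eta\,\E_tY^r_t .
\]
With $\Vh^\star=\max_\pi\Vh^\pi$, it follows that $\max_\pi V^\pi_t\le\Vh^\star+\Xi$ and $V^{\pi_t}_t\ge\Vh^\star-2\gap(\pi_t)-\Xi$. Subtract, and use $2\,\E_t\gap(\pi_t)\le350Hd/\gamma+2d_r/\eta$ from Lemmas~\ref{lem:dyn} and~\ref{lem:barrier}.
\end{proof}

We use a standard fact about adapted variables $X_t\in[0,1]$. Each of the bounds
\begin{equation}\label{eq:chernoff}
\sum_tX_t\le2\sum_t\E_tX_t+\log\delta^{-1},\qquad\sum_t\E_tX_t\le2\sum_tX_t+2\log\delta^{-1}
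\end{equation}
holds with probability at least $1-\delta$. Both follow from Markov's inequality, since $\E_te^{X_t}\le e^{2\E_tX_t}$ and $\E_te^{-X_t}\le e^{-\E_tX_t/2}$.

\begin{theorem}[Regret for arbitrary predictions]\label{thm:master}
Let $\tau\in[1,H]$, $K_r\ge0$ and $K_P\ge\log\delta^{-1}$. Run ESC-CMDP with $\gamma=\sqrt{dT/K_P}$ and $\eta=\sqrt{d_rT/(K_r+\tau K_P)}$. Outside an event of probability $3\delta$, the conditions $\sum_tY^P_t\le K_P$ and $\sum_tY^r_t\le K_r$ imply
\[
\Reg=O\Big(H\sqrt{TdK_P}+\sqrt{TN(|A|+H/\tau)K_r}\Big).
\]
If the two conditions hold in expectation, the same bound holds for $\E\Reg$.
\end{theorem}

\begin{proof}
Apply the second bound in \eqref{eq:chernoff} to $Y^P_t$ and to $Y^r_t/\tau$. Under the stated conditions this gives $\sum_t\E_tY^P_t\le4K_P$ and $\sum_t\E_tY^r_t\le2(K_r+\tau K_P)$. The right sides of Lemma~\ref{lem:episode} then sum to
\[
O\Big(\frac{HdT}\gamma+H\gamma K_P+\frac{d_rT}\eta+\eta(K_r+\tau K_P)\Big)=O\Big(H\sqrt{TdK_P}+\sqrt{Td_r(K_r+\tau K_P)}\Big).
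\]
This has the claimed form, because $\tau d_r=N(\tau|A|+H)\le2H^2d$.

To pass to $\Reg$, apply the first bound in \eqref{eq:chernoff} to the regret of each episode divided by $H$. This costs a factor of $2$ and an additive $H\log\delta^{-1}\le HK_P$. The latter is at most $H\sqrt{TK_P}$ unless $K_P>T$, in which case $\Reg\le HT$ already suffices. The bound in expectation follows directly from Lemma~\ref{lem:episode} by the same calculation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Take $\tau=H$, $K_P=\frac12\Rlog+\log\delta^{-1}$ and $K_r=2\Rsq+2\log\delta^{-1}$. Lemma~\ref{lem:oracle} and Theorem~\ref{thm:master} give the bound with probability $1-5\delta$. The $\log\delta^{-1}$ in $K_r$ is absorbed by the first term, since $d_r\le2H^2d$. Now replace $\delta$ by $\delta/5$. The running time is treated in Section~\ref{sec:approx}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
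Take $\tau=1$. For the dynamics, apply Lemma~\ref{lem:median} to $\Fp$ with $y^t_h=s^t_{h+1}$. Each predicted transition comes from a member of $\Fp$, so the predictions respect the layers, if there are any.

For the rewards, the agent draws $y^t_h\sim\mathrm{Bernoulli}(r^t_h)$, and we apply the lemma to the class $\{\mathrm{Bernoulli}(f):f\in\F\}$. The means of two Bernoulli laws differ by at most their Hellinger distance.

So with probability $1-4\delta$, the conditions of Theorem~\ref{thm:master} hold for $K_P=97\log(|\Fp|/\delta)$ and $K_r=97\log(|\F|/\delta)$. Absorb $\log\delta^{-1}$ as before, and replace $\delta$ by $\delta/7$.
\end{proof}

\section{Approximated Solution}\label{sec:approx}

The only step of the algorithm that is not an exact computation is the maximization of $\Lambda$. We show that constant accuracy suffices, by a Bregman divergence argument as in \citet{levy23}.

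\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
Let $\bar q$ be an exact maximizer. Occupancy measures of $\Ph$ vanish outside $\mathcal N$, and on $\mathcal N$ the gradient of $\Lambda$ at $\bar q$ is $\eta(\hat r+b^{\bar q})$. Also $\langle\bar q,b^{\bar q}\rangle\le d_r/\eta$. First-order optimality therefore gives, for every $\pi$,
\begin{equation}\label{eq:foc}
\Vh^\pi+\langle q^\pi,b^{\bar q}\rangle\le\langle\bar q,\hat r\rangle+d_r/\eta .
\end{equation}
Index the logarithms in $\Lambda$ by $j$. Let $\omega_j\ge1$ be the weight of the $j$-th one, and let $\zeta_j$ be its argument at $q$ divided by its argument at $\bar q$. Then
\[
\tfrac16\ge\Lambda(\bar q)-\Lambda(q)=\langle\nabla\Lambda(\bar q),\bar q-q\rangle+\sum_j\omega_j(\zeta_j-1-\log\zeta_j).
\]
The inner product and all the summands are nonnegative, and $\zeta-1-\log\zeta>\frac16$ outside $[\frac12,2]$. So every $\zeta_j$ lies in $[\frac12,2]$. Hence $b^q\le2b^{\bar q}$ on $\mathcal N$, and \eqref{eq:foc} gives the second claim. Furthermore,
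\[
\eta\langle\bar q-q,\hat r\rangle=\Lambda(\bar q)-\Lambda(q)+\sum_j\omega_j\log\zeta_j\le\tfrac16+d_r\log2\le d_r .
\]
Together with \eqref{eq:foc} for a maximizer of $\Vh^\pi$, this gives the first claim.
\end{proof}

\paragraph{Running time.}
The function $\Lambda$ is concave, the polytope $\mu(\Ph)$ has $O(Hd)$ explicit variables and constraints, and $\gamma,\eta\le\mathrm{poly}(d,H,T)$. Standard convex programming therefore finds $q$ in time $\mathrm{poly}(d,H,\log T)$. The inner loop runs the recursion \eqref{eq:dp} and a forward pass $m=O(d\log(2dHT))$ times, each in $O(H|S|^2|A|)$ operations.

\section{Lower Bounds}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $|S|\ge8$, $|A|\ge2$ and $H\ge4(\lceil\log_{|A|}|S|\rceil+1)$. Let $K\ge1$ be an integer with $T\ge64Kd$. For each item below there are classes $\F,\Fp$ and an i.i.d.\ context distribution such that every algorithm has the stated regret on some realizable instance.
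\begin{enumerate}
\item[(a)] $\E\Reg\ge\frac1{192}H\sqrt{T|S||A|K}$, with $|\F|=1$ and $|\Fp|\le T^K$. These classes have oracles with $\Rsq=0$ and $\Rlog\le K\log T$. They also have a predictor with $\sum_tY^P_t\le K$ surely.
\item[(b)] $\E\Reg\ge\frac1{192}H\sqrt{T|S|K}$, with $|\Fp|=1$ and $|\F|\le T^K$. These classes have oracles with $\Rlog=0$ and $\Rsq\le2HK\log T$.
\item[(c)] $\E\Reg\ge\frac1{96}\sqrt{HT|S||A|K}$, with $|\Fp|=1$ and $|\F|\le T^K$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It uses a tree as in \citet{domingues}. Parts (a) and (b) adapt the noiseless constructions of \citet{jia} and \citet{levy26b}, and part (c) is the classical bandit argument \citep{auer,agarwal12}. As a statement about $\log|\Fp|$ alone, part (a) is already known from \eqref{eq:theirlb}; what it adds is the control of the oracles and the predictor.

In its range of parameters, the theorem has three consequences.
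\begin{itemize}
\item By (a), the term $H\sqrt{TdK_P}$ of Theorem~\ref{thm:master} is optimal up to an absolute constant, and the $\Rlog$ term of Theorem~\ref{thm:oracle} is optimal up to $\sqrt{\log T}$.
\item By (b), regret $\Omega(\sqrt{HT|S|\Rsq/\log T})$ is unavoidable. So the power of $H$ in the $\Rsq$ term is optimal as well.
\item Suppose that $\log|\F|$ and $\log|\Fp|$ lie between $\log T$ and $T\log T/(64d)$. Take $K=\lfloor\log|\Fp|/\log T\rfloor$ in (a), and $K=\lfloor\log|\F|/\log T\rfloor$ in (b) and (c). The largest of the three bounds matches Theorem~\ref{thm:finite}, for $N=H|S|$ and $\delta=1/T$, up to $O(\sqrt{\log T})$.
\end{itemize}
In layered problems, Theorem~\ref{thm:finite} matches \eqref{eq:theirlb} up to logarithmic factors.

\section{Discussion}
The regret of adversarial CMDPs grows as $H$ in the dynamics oracle's term and as $\sqrt H$ in the reward oracle's term. This answers the question of \citet{levy23} about the horizon. For finite classes, adversarial contexts are statistically no harder than i.i.d.\ ones, up to logarithmic factors.

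Some questions remain. Under Assumption~\ref{as:oracle}, our lower bound for the $\Rsq$ term lacks the factor $\sqrt{|A|}$ of the upper bound. The estimator behind Theorem~\ref{thm:finite} enumerates the classes, and we do not know whether its rate can be reached with offline regression oracles. Finally, a factor of $\sqrt{\log T}$ separates our upper and lower bounds for finite classes.

\appendix
\section{Proofs}

\subsection{Oracle Concentration Bounds}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Condition on everything up to the choice of $x^t_h$. The ratio
\[
\sqrt{\Ph_t^{c_t}(s^t_{h+1}|x^t_h)\big/P_\star^{c_t}(s^t_{h+1}|x^t_h)}
\]
has conditional mean $1-g_t(x^t_h)\le e^{-g_t(x^t_h)}$. So the product of all these ratios, multiplied by $\exp(\sum_{t,h}g_t(x^t_h))$, has mean at most $1$. By the assumptions, the product of the ratios is at least $e^{-\Rlog/2}$. Markov's inequality gives the first bound with probability $1-\delta$.

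For the second bound, let $\varepsilon^t_h=\hat f_t(c_t,x^t_h)-f_\star(c_t,x^t_h)$ and $\xi^t_h=r^t_h-f_\star(c_t,x^t_h)$. The assumptions give
\[
\sum_{t,h}(\varepsilon^t_h)^2\le\Rsq+2\sum_{t,h}\varepsilon^t_h\xi^t_h .
\]
By Hoeffding's lemma, $\exp(2\varepsilon^t_h\xi^t_h-\frac12(\varepsilon^t_h)^2)$ has conditional mean at most $1$. Hence $2\sum\varepsilon^t_h\xi^t_h\le\frac12\sum(\varepsilon^t_h)^2+\log\delta^{-1}$ with probability $1-\delta$. Rearranging completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:median}]
\emph{The estimator.} Define a distribution on $\G$ by
\[
\nu_t(G)\propto\prod_{k<t}\prod_h\sqrt{G(y^k_h|c_k,x^k_h)} .
\]
Fix $(c,x)$ and measure the distance between $G$ and $G'$ by $D_H(G(c,x),G'(c,x))$. Let $\varrho(G)$ be the least radius for which the closed ball around $G$ has $\nu_t$-mass greater than $\frac12$. Set $\widehat G_t(c,x)=G(c,x)$ for a minimizer $G$ of $\varrho$. The minimizer may vary with $(c,x)$.

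\emph{Error of a sample from $\nu_t$.} Let
\[
\ell_t(G)=\prod_h\sqrt{\frac{G(y^t_h|c_t,x^t_h)}{G_\star(y^t_h|c_t,x^t_h)}},\qquad
B_t(G)=\sum_hD_H^2\big(G(c_t,x^t_h),G_\star(c_t,x^t_h)\big),
\]
and let $\chi_t(G)=\min\{1,B_t(G)\}$. Fix $G$. Conditioning step by step gives $\E_t[\ell_te^{B_t/2}]\le1$ and $\E_t\ell_t^2\le1$. The first inequality implies $\E_t[\ell_t\chi_t]\le2(1-\E_t\ell_t)$. The second implies $\E_t(1-\ell_t)^2\le2(1-\E_t\ell_t)$. Since
\[
\chi_t\le\chi_t(1+\ell_t^2)\le2\ell_t\chi_t+(1-\ell_t)^2,
\]
we get $\E_t\chi_t\le6(1-\E_t\ell_t)$.

Write $\bar\ell_t$ and $\bar\chi_t$ for the averages over $G\sim\nu_t$. Then $\E_t\bar\ell_t\le\exp(-\E_t\bar\chi_t/6)$, so $\prod_t\bar\ell_t\exp(\E_t\bar\chi_t/6)$ has mean at most $1$. By telescoping,
\[
\prod_t\bar\ell_t=\frac1{|\G|}\sum_G\prod_t\ell_t(G)\ge\frac1{|\G|}.
\]
Markov's inequality gives $\sum_t\E_t\bar\chi_t\le6\log(|\G|/\delta)$ with probability $1-\delta$.

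\emph{Error of the median.} Fix $(c,x)$. The balls of mass greater than $\frac12$ around the minimizer and around $G_\star$ intersect. So $D_H(\widehat G_t(c,x),G_\star(c,x))\le2\varrho(G_\star)$. By the minimality of $\varrho(G_\star)$, the members of $\G$ at distance at least $\varrho(G_\star)$ from $G_\star$ have mass at least $\frac12$.

Now fix the trajectory of episode $t$, and let $a_h=D_H^2(\widehat G_t(c_t,x^t_h),G_\star(c_t,x^t_h))$. We may assume that $\sum_ha_h>0$. For each $h$ there is a set $\G_h$ of mass at least $\frac12$ on which the $h$-th term of $B_t(G)$ is at least $a_h/4$. The ratio $\theta(G)=\sum_ha_h\I[G\in\G_h]/\sum_ha_h$ lies in $[0,1]$ and has $\nu_t$-mean at least $\frac12$. Moreover,
\[
\chi_t(G)\ge\min\Big\{1,\frac{\theta(G)}4\sum_ha_h\Big\}\ge\frac{\theta(G)}4\min\Big\{1,\sum_ha_h\Big\}.
\]
Thus $\min\{1,\sum_ha_h\}\le8\bar\chi_t$ on every trajectory. The first bound in \eqref{eq:chernoff} now shows that, with probability $1-2\delta$, the sum in the lemma is at most $96\log(|\G|/\delta)+\log\delta^{-1}$.
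\end{proof}

\subsection{Change of Measure}\label{app:com}

\begin{proof}[Proof of Lemma~\ref{lem:com}]
Let $\psi(z)=z+\lambda z^2$. This function is convex and $2$-Lipschitz on $[0,1]$.

\emph{One step.} Let $p_1,p_2$ be distributions with $D=D_H(p_1,p_2)$. Let $v$ take values in $[0,1]$, with mean $\bar v$ and variance $\sigma^2$ under $p_1$. Write
\[
p_2-p_1=2\sqrt{p_1}(\sqrt{p_2}-\sqrt{p_1})+(\sqrt{p_2}-\sqrt{p_1})^2 .
\]
Summing this against $v-\bar v$ and using Cauchy--Schwarz gives $|\E_{p_2}v-\bar v|\le2\sigma D+D^2$. Therefore
\begin{equation}\label{eq:onestep}
\psi(\E_{p_2}v)\le\psi(\bar v)+4\sigma D+2D^2\le\psi(\bar v)+\lambda\sigma^2+\frac{5D^2}\lambda=\E_{p_1}\psi(v)+\frac{5D^2}\lambda .
\end{equation}

\emph{The trajectory.} Let $U=\min\{1,\sum_hu(x_h)\}$. Set $Z'=1$ if $U=1$, and $Z'=Z$ otherwise. For any prefix $(x_0,\dots,x_h)$, let $W_h$ be the expectation of $Z'$ when the prefix is continued with $\pi$ and $P_2$. In particular $W_{H-1}=Z'$. Let $I_h=\I[\sum_{k\le h}u(x_k)<1]$. We claim that for $h\le H-2$,
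\[
\psi(W_h)\le\E_{\pi,P_1}[\psi(W_{h+1})\mid x_0,\dots,x_h]+\frac{5\rho}\lambda u(x_h)I_h .
\]
If $I_h=0$, then $W_h=W_{h+1}=1$. If $I_h=1$, then $u(x_h)<1$. In that case apply \eqref{eq:onestep} to the laws of $s_{h+1}$, with $v$ the average of $W_{h+1}$ over the action $a_{h+1}$. Then apply Jensen's inequality to that average.

The law of $x_0$ does not depend on the dynamics, and $\sum_hu(x_h)I_h\le U$. Summing the claim over $h$,
\[
\E_{\pi,P_2}Z\le\E W_0\le\E\psi(W_0)\le\E_{\pi,P_1}\psi(Z')+\frac{5\rho}\lambda\E_{\pi,P_1}U .
\]
Finally, $\psi(Z')\le\psi(Z)+\frac32U$.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}

All three constructions place $u\le|S|$ states in an $|A|$-ary tree. The tree is rooted at $s_0$, is filled level by level, and has deterministic transitions. It has $u(|A|-1)+1$ \emph{exits}, meaning pairs that do not lead to a child. All other states are absorbing, and every exit leads to one of them. The depth of the tree is at most $\lceil\log_{|A|}|S|\rceil$, so each trajectory takes exactly one exit and then spends at least $3H/4$ steps in an absorbing state.

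We bound the regret averaged over a random instance. The oracles and predictors below are functions of the history, so they give the agent no additional information.

\subsection{Parts (a) and (b)}

Rewards are deterministic and vanish on the tree. Each episode passes through one \emph{safe door} or one of $L$ \emph{risky doors}. After the safe door the reward is $\frac12$ per step. After a risky door it is $0$ per step, unless the door is \emph{winning} for the current context, in which case it is $1$ per step.
\begin{itemize}
\item In (a), take $u=|S|-3$, with three absorbing states of rewards $0$, $\frac12$ and $1$. The doors are the exits, so $L=(|S|-3)(|A|-1)\ge d/4$. Only the dynamics are unknown.
\item In (b), take $u=\lceil|S|/2\rceil$, and fix the exits so that every absorbing state is reachable. The doors are the absorbing states, so $L=\lfloor|S|/2\rfloor-1\ge|S|/4$. Only the rewards are unknown.
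\end{itemize}
In both cases $2\le L\le d$. Let $M=\lfloor\sqrt{T/(KL)}\rfloor$, $J=ML$ and $n=\sqrt{TL/K}$. Then $n\ge16$ and $n/2\le J\le n\le T$.

There are $K$ blocks of $M$ contexts, and contexts are drawn uniformly. Each context thus appears $T/(KM)\ge n$ times in expectation. In each block, exactly one of the $J$ combinations of a context and a risky door is winning. It is chosen uniformly, independently across blocks. The resulting class has $J^K\le T^K$ members.

\paragraph{Regret.}
Call an episode \emph{bad} if it takes a risky door that is not winning, or if its context has a winning door that it does not take. The return of a bad episode is at least $H/4$ below the optimal value.

Fix a block. Consider the \emph{null run}, which has the same contexts, the same internal randomness and the same other blocks, but no winning door in this block. Let $B$ be the set of combinations used in the first $\lfloor J/2\rfloor$ risky episodes of the null run in this block, or in all of them if there are fewer.

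The winning combination is independent of the null run, so it lies outside $B$ with probability at least $\frac12$. By Chebyshev's inequality, its context appears at least $n/2$ times with probability at least $\frac34$. So both events hold with probability at least $\frac14$.

On these events, the real run agrees with the null run until it has taken $\lfloor J/2\rfloor\ge n/6$ losing doors in the block, or else until the end. In the latter case the winning door is never taken, and at least $n/2$ episodes are bad. The block therefore has at least $n/24$ bad episodes in expectation. Summing over the blocks,
\[
\E\Reg\ge\frac H4\cdot\frac{Kn}{24}=\frac H{96}\sqrt{TLK},
\]
which gives both regret bounds.

\paragraph{Oracles.}
For a singleton class, predicting its member has regret zero.

In (a), predict the posterior mean of the dynamics under the uniform prior on $\Fp$. All members agree away from the exits, and a trajectory that is possible under some member contains exactly one exit. So the product of the predicted probabilities equals the Bayesian marginal likelihood, and $\Rlog\le\log|\Fp|\le K\log T$. On sequences that are impossible under every member, the requirement is vacuous.

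For the second claim in (a), predict that each combination loses until it has been seen to win. Then $Y^P_t$ is nonzero only when a winning combination is used for the first time. This happens at most $K$ times.

In (b), the square loss on $[0,1]$ is $\frac12$-exp-concave. So is its average over the $H$ steps of an episode, because a geometric mean of nonnegative concave functions is concave. For an $\alpha$-exp-concave loss, the exponentially weighted average of $|\F|$ experts has regret at most $\alpha^{-1}\log|\F|$ on every sequence \citep[Section~3.3]{cbl}. Multiplying by $H$ gives $\Rsq\le2HK\log T$.

\subsection{Part (c)}

Use the dynamics of (b), and let $L=\lfloor|S|/2\rfloor|A|$ be the number of pairs at absorbing states. Then $\max\{8,d/4\}\le L\le d$. There are $K$ uniformly drawn contexts. Let $n=T/K$ and $\epsilon=\frac1{12}\sqrt{L/(Hn)}\le\frac14$. All rewards are Bernoulli with mean $\frac12$, except that in each context one of the $L$ pairs has mean $\frac12+\epsilon$. These special pairs are chosen uniformly and independently. The class has $L^K\le T^K$ members.

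Fix a context. Condition on the context sequence and on the special pairs of the other contexts. Let $T'$ be the number of episodes with this context, and let $X_j$ be the number of plays of pair $j$ in them, so that $\sum_jX_j\le HT'$. Write $\E^j$ for the instance in which $j$ is special, and $\E^0$ for the instance with no special pair in this context.

By the chain rule, the KL divergence of the law under $\E^0$ from the law under $\E^j$ is $-\frac12\log(1-4\epsilon^2)\,\E^0X_j\le4\epsilon^2\,\E^0X_j$. Pinsker's and Jensen's inequalities give
\[
\frac1L\sum_j\E^jX_j\le\frac{HT'}L+HT'\epsilon\sqrt{\frac{2HT'}L}.
\]
We have $\E T'=n$ and $\E(T')^{3/2}\le(n^2+n)^{3/4}\le2n^{3/2}$. So the special pair is played at most $Hn(\frac18+\frac{2\sqrt2}{12})\le Hn/2$ times in expectation. An optimal policy plays it at least $3H/4$ times per episode. Summing over the contexts,
\[
\E\Reg\ge\frac{\epsilon HT}4=\frac1{48}\sqrt{HTLK}\ge\frac1{96}\sqrt{HTdK}.
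\]
This completes the proof of Theorem~\ref{thm:lower}.\qed

\end{document}
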